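# The Value of Infinite Memory in Large Deviations Prediction of Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that the cumulative prediction loss reaches $nd$ is minimized over all predictors, with no limit on memory. The source is a finite irreducible Markov chain, the prediction alphabet is compact, the loss is continuous, and $d$ lies strictly between the least expected loss and the least worst-case loss per symbol. It is shown that the minimum equals $\exp\{-nJ(d)-(1+o(1))\Gamma_{n+o(n)}\}$. Here $J(d)$ is the exponent of the best time-invariant predictor with memory size one, and $\Gamma_n$ is the maximal penalized variation of a bounded martingale of Chernoff parameters. Thus infinite memory does not improve the exponent, which answers a question of Sabbag and Merhav, and its effect is determined to the next order. We compute $\lim\Gamma_n/\sqrt n$, which can be positive, and show that every order $n^\alpha$ with $0<\alpha\le 1/2$ occurs for some source, loss and level. A procedure for designing nearly optimal predictors is given.

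## 1 Introduction

Suppose that a Markov source is predicted sequentially, and that a predictor is judged by the probability that its loss over $n$ symbols reaches $nd$. Sabbag and Merhav [1], building on [2], showed that among time-varying predictors of finite memory, a memory as long as the Markov order gives the best exponent. They left the infinite-memory problem open, and asked whether their design amounts to repeating a single prediction function.

A predictor with infinite memory knows how much it has already lost, so it can change its attitude to risk as it goes. Related problems are usually treated by duality with risk-sensitive control [3]. Nagai [4] proves such a duality for a market model by showing that the optimal log-moment generating function is convex and differentiable. In prediction it need be neither. For memoryless channel discrimination, Hayashi [5] showed that adaptation does not improve the exponents. Finer asymptotics are known for controlled martingales at the central limit scale, where control changes a polynomial rate [6], [7].

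In this work we determine the exponent and the next term, for compact prediction alphabets, continuous losses and all levels in the open range $(d_0,d_1)$ defined below. The exponent is attained by one function of the last symbol. The next term is given, up to factors $1+o(1)$ in value and horizon, by a one-dimensional martingale problem (Theorem 1). No convexity, uniqueness or non-lattice assumption is needed, and the same formula covers every scale from $\ln n$ to $\sqrt n$. Theorems 2 and 3 evaluate it.

With constant weight and no penalty, the martingale problem is a symmetric-step version of the maximal variation problem of Mertens and Zamir [8], which arose in repeated games with incomplete information. Our use of a Legendre transform is in the spirit of De Meyer's dual game [9]. Test functions were used to compare a discrete control problem with a differential equation in [7].

## 2 Notations and Conventions

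Let $\{X_t\}$ be a stationary irreducible first-order Markov source over a finite alphabet $\mathcal X$, with transition probabilities $\Pi(x'|x)$. The prediction alphabet $\hat{\mathcal X}$ is a compact metric space, possibly finite, and the loss $\rho(x,\hat x)$ is continuous in $\hat x$. A *predictor* chooses $\hat X_t$ as an arbitrary, possibly randomized, function of all symbols before time $t$. Define

$$P_n(d)=\inf\ \Pr\Big\{\sum_{t=1}^n\rho(X_t,\hat X_t)\ge nd\Big\},$$

where the infimum is over all predictors. By conditioning, it suffices to consider deterministic functions of $X_0^{t-1}$.

Let $\mathcal F$ be the compact set of functions $F:\mathcal X\to\hat{\mathcal X}$. Let $\Lambda_F(\xi)$ be the logarithm of the Perron root of the matrix $\Pi_\xi(F)$ with entries $\Pi(x'|x)e^{\xi\rho(x',F(x))}$. We use the following standard facts [10], [11].

- $\Lambda_F$ is convex and analytic, and its derivatives are jointly continuous in $(F,\xi)$.
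- $\Lambda_F'(\xi)$ and $\sigma_F^2(\xi)\stackrel{\triangle}{=}\Lambda_F''(\xi)$ are the mean and the asymptotic variance of the loss under the *twisted chain*, obtained by normalizing $\Pi_\xi(F)$ with its Perron root and vector.
- If $\sigma_F$ vanishes somewhere, then $\Lambda_F$ is linear.

Let $d_0=\min_F\Lambda_F'(0)$ be the least expected loss. Let $d_1$ be the minimum over $F$ of the largest average loss along a cycle of the transition graph. **Throughout, $d\in(d_0,d_1)$ is fixed.** Put

$$J=J(d)=\max_{F\in\mathcal F}\max_{\xi\ge0}\,[\xi d-\Lambda_F(\xi)]>0,$$

$$G_F(\xi)=\Lambda_F(\xi)-\xi d+J,\qquad G=\min_FG_F,\qquad Z=\{\xi\ge0:G(\xi)=0\}.$$

So $G_F(\xi)\ge0$ is the amount by which the Chernoff exponent of the pair $(F,\xi)$ falls short of $J$.

If $\Pi_{\min}$ is the least positive transition probability, then $\Lambda_F(\xi)\ge\xi d_1+\ln\Pi_{\min}$. Fix any $\Xi>-\ln\Pi_{\min}/(d_1-d)$. Then $G(0)=J<G(\Xi)$, and $Z$ is a nonempty compact subset of $(0,\Xi)$. From now on $\xi\in[0,\Xi]$. We write $D=\max|\rho-d|$, and $c,C$ denote positive constants that may change from line to line.

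If $G_F(\xi)=0$, then $\Lambda_F'(\xi)=d$. Also $\sigma_F(\xi)>0$, since otherwise $G_F\equiv J$. By compactness there is $c_0\in(0,J)$ such that

$$G_F(\xi)\le c_0\ \Longrightarrow\ \sigma_F^2(\xi)\ge2c_0. \tag{2.1}$$

The $G_F$ are nonnegative, with uniformly bounded second derivatives, on a neighborhood of $[0,\Xi]$. Hence

$$|G_F'|\le C\sqrt{G_F},\qquad G(\xi)\le C\operatorname{dist}(\xi,Z)^2. \tag{2.2}$$

## 3 Excess-Loss Probability of Infinite-Memory Predictors

Define the *second-order term* by

$$\Delta_n=-\ln P_n(d)-nJ.$$

Consider martingales $\xi_0,\ldots,\xi_n$ in $[0,\Xi]$ of the form $\xi_t=\xi_{t-1}\pm u_t$, with independent fair signs. The starting point is free, and $u_t\ge0$ and $F_t\in\mathcal F$ may depend on the earlier signs. Define

$$\Gamma_n=\sup\ E\sum_{t=1}^n\Big[\sigma_{F_t}(\xi_{t-1})\,|\xi_t-\xi_{t-1}|-G_{F_t}(\xi_{t-1})\Big]. \tag{3.1}$$

Equivalently, $\Gamma_n=\sup_\xi\Phi_n(\xi)$, where $\Phi_0=0$ and

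$$\Phi_n(\xi)=\sup_{F,\ 0\le u\le\min(\xi,\Xi-\xi)}\Big[\frac{\Phi_{n-1}(\xi+u)+\Phi_{n-1}(\xi-u)}2+\sigma_F(\xi)u-G_F(\xi)\Big]. \tag{3.2}$$

**Theorem 1.** *Let $d\in(d_0,d_1)$. For every $\theta\in(1,2]$ there is a constant $C$ such that, for all large $n$,*

$$\theta^{-1}\Gamma_{\lfloor\theta n\rfloor}-C\ \le\ \Delta_n\ \le\ \theta\,\Gamma_{\lfloor n/\theta\rfloor}+C. \tag{3.3}$$

*Moreover, $\Gamma_n\to\infty$, and there are integers $m_n$ with $m_n/n\to1$ such that*

$$P_n(d)=\exp\{-nJ(d)-(1+o(1))\,\Gamma_{m_n}\}.$$

In particular, $\Delta_n\sim\Gamma_n$ whenever $\Gamma_n$ is regularly varying.

**Corollary 1.** *Let $d\in(d_0,d_1)$. For large $n$, every predictor has excess-loss probability at least $e^{-nJ(d)-C\sqrt n}$. Repeated use of a single $F\in\mathcal F$ gives at most $Ce^{-nJ(d)}$.*

*Proof.* Since $\sum_tEu_t^2\le\Xi^2$, the Cauchy–Schwarz inequality gives $\Gamma_n\le C\sqrt n$. The second claim is the Chernoff bound at a pair with $G_F(\xi)=0$. ∎

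### 3.1 Proof Outline

Expanding (3.2) to second order in $u$ suggests the equation

$$-\partial_\xi^2\varphi=\max_F\frac{\sigma_F^2}{2(\partial_\tau\varphi+G_F)}, \tag{3.4}$$

where $\tau$ is the time remaining. The same equation appears if the optimal probability, given an accumulated excess loss $y$, is written as $\exp\min_\xi[\xi y-\varphi_\tau(\xi)-\tau J]$.

Section 3.2 estimates the effect of an arbitrary predictor over a block of fixed length. Section 3.3 shows that approximate solutions of (3.4) bound both $\Delta_n$ and $\Gamma_n$. Section 3.4 constructs one solution that gives bounds in both directions, together with a predictor.

### 3.2 Block Estimates

The first lemma is the optimality equation of [3], with a Lipschitz estimate.

**Lemma 1.** *There are functions $v_\xi:\mathcal X\to\mathbb R$, bounded and $C_1$-Lipschitz in $\xi$, such that*

$$\ell(x,a)\stackrel{\triangle}{=}\ln\sum_{x'}\Pi(x'|x)\,e^{\xi(\rho(x',a)-d)+J+v_\xi(x')-v_\xi(x)}$$

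*satisfies $\min_a\ell(x,a)=G(\xi)$ for every $x$.*

*Proof.* Let $F$ minimize $\Lambda_F(\xi)$. Let $e^{v_\xi}$ be the right Perron vector of $\Pi_\xi(F)$, normalized to one at a fixed state. Then $\ell(x,F(x))=G(\xi)$. If some $\ell(x,a)$ were smaller, changing $F(x)$ to $a$ would strictly reduce the Perron root, by irreducibility. Irreducibility also gives boundedness.

Let $Q$ be the twisted chain of $(F,\xi)$, and let $f=e^{v_\zeta-v_\xi}$. The optimality equation at $\zeta$ gives $Qf\ge e^{-C|\zeta-\xi|}f$. So $g=1-f/\max f\ge0$ satisfies $Qg\le g+C|\zeta-\xi|$. Following paths from a zero of $g$ gives $g\le C|\zeta-\xi|$ everywhere, which implies the Lipschitz bound. ∎

For fixed $\xi$, let $Q(x'|x,a)$ be the summand in Lemma 1 divided by $e^{\ell(x,a)}$. This is a stochastic kernel with the support of $\Pi$, and its positive entries are bounded below. For a predictor run for $p$ steps from $X_0=x$, put

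$$S=\sum_{t=1}^p[\rho(X_t,\hat X_t)-d],\qquad L=\sum_{t=1}^p\ell(X_{t-1},\hat X_t),\qquad W_\xi=\xi S+pJ+v_\xi(X_p)-v_\xi(x).$$

For every function $f$ of the block,

$$E[e^{W_\xi}f]=E_Q[e^Lf]. \tag{3.5}$$

Let $Q_F$ be the kernel under $F$, and $\pi_F$ its stationary law. Write $\pi_F(f)=\sum_x\pi_F(x)f(x,F(x))$. The next lemma says that a nearly optimal block predictor behaves like a mixture of time-invariant ones.

**Lemma 2.** *There is $C_2$, and for each $p\ge|\mathcal X|$ there is $\delta_p>0$, with the following property. If $E_QL\le\delta_p$, then there is a finitely supported probability $w$ on $\{F:G_F(\xi)\le c_0\}$ such that*

$$\Big|E_QL-p\sum_Fw_FG_F\Big|\le C_2\sum_Fw_FG_F,\qquad\Big|E_QS^2-p\sum_Fw_F\sigma_F^2\Big|\le C_2\sqrt p.$$

*If the predictor repeats one function $F$, then $w_F=1$.*

*Proof.* Let $\mu(x,a)$ be the $Q$-law of $(X_{t-1},\hat X_t)$, averaged over $1\le t\le p$. Let $\bar Q$ be the kernel obtained by drawing $a$ from $\mu(a|x)$, and let $\bar\pi$ be its stationary law. The state marginal of $\mu$ is $\bar Q$-invariant up to $O(1/p)$. All our kernels lie in a compact set of irreducible matrices, so $\mu(x)=(1+O(1/p))\bar\pi(x)$.

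Let $\mathcal F'$ be the finite set of $F$ with $\mu(x,F(x))>0$ for all $x$. By the Markov chain tree formula, the unnormalized stationary weight of $x$ is multilinear in the rows other than row $x$. Expanding it shows that $\bar\pi(x)\mu(a|x)=\sum_{F\in\mathcal F'}w_F\pi_F(x)1\{F(x)=a\}$ for a probability $w$. Hence, for every $f\ge0$,

$$E_Q\sum_{t=1}^pf(X_{t-1},\hat X_t)=(p+O(1))\sum_Fw_F\pi_F(f). \tag{3.6}$$

In the rest of this proof, $o(1)$ refers to $\delta_p\to0$ with $p$ fixed, uniformly in everything else. Every possible history has $Q$-probability at least $c^p$, and $\ell\ge0$. So $\ell=o(1)$ on the support of $\mu$.

For $F\in\mathcal F'$, the matrix $e^{\ell}Q_F$ is diagonally similar to $e^{J-\xi d}\Pi_\xi(F)$. Its Perron root is $e^{G_F}$, and its Perron vector is $f=1+o(1)$. Averaging $Q_Ff=e^{G_F-\ell}f$ against $\pi_F$ gives

$$(1-e^{-G_F})\,\pi_F(f)=\pi_F\big((1-e^{-\ell})f\big).$$

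Thus $G_F=(1+o(1))\pi_F(\ell)$, and (3.6) gives the first estimate.

The twisted chain of $F\in\mathcal F'$ differs from $Q_F$ by $o(1)$. By (2.2), under $Q_F$ the increment $\rho-d$ therefore has stationary mean $o(1)$ and asymptotic variance $\sigma_F^2+o(1)$. Fix $F_0\in\mathcal F'$. Solving its Poisson equation gives a uniformly bounded $h$ for which

$$m(x,a)=\sum_{x'}Q(x'|x,a)[\rho(x',a)-d+h(x')-h(x)]$$

is $o(1)$ when $a=F_0(x)$. Apply $\pi_F(m)=o(1)$ to the functions $F\in\mathcal F'$ that differ from $F_0$ at one state. This gives $m=o(1)$ on the whole support of $\mu$.

For small $\delta_p$, the sum $S$ is therefore within $O(1)$ of a martingale with conditional variances $V(x,a)=\operatorname{Var}_{Q(\cdot|x,a)}[\rho(\cdot,a)+h(\cdot)]$. Since $h$ solves the Poisson equation of each $F\in\mathcal F'$ up to $o(1)$, we have $\pi_F(V)=\sigma_F^2+o(1)$. Now (3.6) with $f=V$ and the Cauchy–Schwarz inequality give the second estimate. ∎

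Set $B=2C_1+2$.

**Lemma 3.** *Let $\epsilon\in(0,1)$. For every large $p$ there is $\delta>0$ such that the following hold for all $\xi$ and $x$, all $|\eta|\le\delta$ and all $0\le\kappa\le2\delta$.*

*(i) If $\eta+(1-\epsilon)G_F\ge(1+\epsilon)\kappa\sigma_F^2/2$ for all $F$, then every predictor satisfies*
$$E\exp\{W_\xi+p\eta-\kappa(|S|+B)^2/2\}\ge1.$$

*(ii) If $\eta+(1+\epsilon)G_F\le(1-\epsilon)\kappa\sigma_F^2/2$, then repeated use of $F$ satisfies*
$$E\exp\{W_\xi+p\eta-\kappa S^2/2+B\kappa|S|\}\le1.$$

*Proof.* By (3.5), we may replace $E$ by $E_Q$ and $W_\xi$ by $L$.

(i) By Jensen's inequality, it suffices that the exponent have nonnegative mean. If $E_QL>\delta_p$, this holds for small $\delta$. Otherwise Lemma 2 and (2.1) give, for large $p$,

$$E_QL\ge(1-\epsilon)p\sum_Fw_FG_F,\qquad E_Q(|S|+B)^2\le(1+\epsilon)p\sum_Fw_F\sigma_F^2.$$

Average the hypothesis against $w$.

(ii) Under $F$, the quantity $E_Qe^L$ grows at exponential rate $G_F$ in the block length. Jensen's inequality gives $\pi_F(\ell)\le G_F$, so $0\le L\le CpG_F$. The hypothesis forces $G_F\le C\delta$, so Lemma 2 applies. For large $p$, the exponent then has mean at most $-\frac{\epsilon p}2(G_F+\kappa\sigma_F^2/2)$. Its range has length at most $C(p)(G_F+\kappa)$. Hoeffding's lemma gives the claim for small $\delta$. ∎

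### 3.3 Upper and Lower Bounds

Put $s_F^2=\max(\sigma_F^2,c_0)$. For $\lambda\in[1/2,2]$, define

$$k_\lambda(\xi,\eta)=\min_F\frac{2(\eta+G_F(\xi)/\lambda)}{\lambda^2s_F^2(\xi)},\qquad R_\lambda=\begin{cases}1/k_\lambda,&k_\lambda>0,\\ \infty,&k_\lambda\le0.\end{cases}$$

A *$\delta$-profile* on a closed interval $I\subset[0,\Xi]$ consists of functions $\varphi_\tau,\eta_\tau,\chi_\tau$ on $I$, defined for all real $\tau\ge\tau_0$, such that:

- $\varphi_\tau=\varphi_{\tau_0}+\int_{\tau_0}^\tau\eta_s\,ds$;
- $|\eta_\tau|\le\delta$, and $\eta_\tau$ is $\delta$-Lipschitz;
- $\chi_\tau$ is $C^2$, and $\chi_\tau-\varphi_\tau$ is $\delta$-Lipschitz.

We refer to the profile as $\varphi$, and take $\tau_0$ to be an integer. With $K$ denoting some constant, the profile is called

- *$\lambda$-upper* if $I=[0,\Xi]$, $\ -\chi_\tau''\ge R_\lambda(\xi,\eta_\tau)-K$, and $\chi_\tau'(\Xi)\to-\infty$;
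- *$\lambda$-lower* if $-\chi_\tau''\le R_\lambda(\xi,\eta_\tau)+K$, and $R_\lambda(\xi,\eta_\tau)=\infty$ at both ends of $I$.

Note that $R_\lambda(\xi,\eta/\lambda)=\lambda^3R_1(\xi,\eta)$. So the rescaling

$$\varphi^\lambda_\tau=\lambda^3\varphi_{\tau/\lambda^4},\qquad\chi^\lambda_\tau=\lambda^3\chi_{\tau/\lambda^4} \tag{3.7}$$

turns a 1-upper (1-lower) $\delta$-profile into a $\lambda$-upper ($\lambda$-lower) $8\delta$-profile.

**Proposition 1.** *Let $A_n$ be either $\Delta_n$ or $\Gamma_n$. For each $\lambda\ne1$ in $[1/2,2]$ there is $\delta>0$ such that, as $n\to\infty$:*

*(i) if $\lambda>1$, every $\lambda$-upper $\delta$-profile satisfies $A_n\le\max_I\varphi_n+O(1)$;*

*(ii) if $\lambda<1$, every $\lambda$-lower $\delta$-profile satisfies $A_n\ge\max_I\varphi_n-O(1)$.*

*Proof.* Let $\epsilon=|\lambda-1|/2$. Choose $p$ large, and set $M=pD+B+\max\sigma_F(\xi)$. Then choose $\delta$ small, with $(p+2)\delta\le1$. Finally, take $K'$ large. Subtract $K'\xi^2$ from $\varphi_\tau$ and $\chi_\tau$ in case (i), and add it in case (ii). This changes $\max\varphi_n$ by $O(1)$ and leaves $\eta_\tau$ unchanged.

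*Step 1: local estimates.* Fix $\tau$, $\xi$ and $i\in\{1,p\}$, and let $\eta=(\varphi_\tau(\xi)-\varphi_{\tau-i}(\xi))/i$. Choose $s\in[\tau-i,\tau]$ with $\eta_s(\xi)\le\eta$ in case (i), and with $\eta_s(\xi)\ge\eta$ in case (ii). Write

$$\chi=\chi_s,\qquad T(\zeta)=\chi(\zeta)-\chi(\xi)-\chi'(\xi)(\zeta-\xi),\qquad k(\zeta)=\min\{k_\lambda(\zeta,\eta_s(\zeta)),\delta\}.$$

Both $\varphi_\tau-\chi$ and $\varphi_{\tau-i}-\chi$ are $(i+1)\delta$-Lipschitz.

The function $k$ is $C\sqrt\delta$-Lipschitz. Indeed, wherever one of the ratios defining $k_\lambda$ is at most $\delta$, we have $G_F\le C\delta$. There $s_F=\sigma_F$ by (2.1), and $|G_F'|\le C\sqrt\delta$ by (2.2).

In case (i), $k>0$ and $-\chi''\ge1/k$, by the choice of $K'$. Set $\kappa=(1+\epsilon)k(\xi)$. For small $\delta$, we have $k\le\kappa$ within distance $M\kappa$ of $\xi$. Since $\chi$ is concave everywhere,

$$T(\zeta)+z|\zeta-\xi|\le\kappa z^2/2\qquad(\zeta\in I,\ 0\le z\le M). \tag{3.8}$$

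The definition of $k_\lambda$ gives

$$\eta+(1-\epsilon)G_F(\xi)\ge(1+\epsilon)\kappa s_F^2(\xi)/2\qquad\text{for all }F. \tag{3.9}$$

In case (ii), $k\le0$ at the ends of $I$. So an interval around $\xi$ on which the Lipschitz bound keeps $k$ positive lies in $I$. There are two possibilities.

If $k(\xi)=\delta$, then $k\ge\delta/2$ within distance $r=c\sqrt\delta$ of $\xi$. The added quadratic makes $\chi$ strongly convex there, and

$$\tfrac12[T(\xi+r)+T(\xi-r)]\ge K_1, \tag{3.10}$$

where $K_1$ is as large as we wish, by the choice of $K'$.

If $k(\xi)<\delta$, set $\kappa=(1-\epsilon)\max\{k(\xi),0\}$. When $\kappa>0$, we have $k\ge\kappa$, and hence $-\chi''\le1/\kappa$, within distance $M\kappa$ of $\xi$. So, also when $\kappa=0$,

$$\xi+\kappa z\in I,\qquad T(\xi+\kappa z)\ge-\kappa z^2/2\qquad(|z|\le M). \tag{3.11}$$

A function $F$ attaining $k_\lambda(\xi,\eta_s(\xi))$ has $\sigma_F^2(\xi)\ge2c_0$ and satisfies

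$$\eta+(1+\epsilon)G_F(\xi)\le(1-\epsilon)\kappa\sigma_F^2(\xi)/2. \tag{3.12}$$

*Step 2: the bounds on $\Gamma_n$.* Take $i=1$. Substitute $\varphi_{\tau-1}$ for $\Phi_{n-1}$ in the bracket of (3.2), and subtract $\varphi_\tau(\xi)$. Up to an error of at most $2\delta u$, the result is

$$\tfrac12[T(\xi+u)+T(\xi-u)]+\sigma_Fu-G_F-\eta.$$

In case (i), by (3.8), the result including the error is at most $\kappa(\sigma_F+2\delta)^2/2-G_F-\eta$. This is nonpositive by (3.9).

In case (ii), it can be made nonnegative. Take $u=r$ if (3.10) holds. Otherwise take $F$ as in (3.12) and $u=\kappa\sigma_F$, and use (3.11).

Induction from $\tau_0$ gives $\Phi_n\le\varphi_n+C$ in case (i), and $\Phi_n\ge\varphi_n-C$ on $I$ in case (ii).

*Step 3: a test function for prediction.* Define

$$V_\tau(x,y)=\inf\ \Pr\Big\{y+\sum_{t=1}^\tau[\rho(X_t,\hat X_t)-d]\ge0\ \Big|\ X_0=x\Big\}.$$

Then $P_n(d)=EV_n(X_0,0)$. Also $V_\tau(x,y)=\inf EV_{\tau-p}(X_p,y+S)$, where the infimum is over $p$-step predictors. Let

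$$U_\tau(x,y)=\exp\min_{\xi\in I}\,[\xi y+v_\xi(x)-\varphi_\tau(\xi)-\tau J]. \tag{3.13}$$

Let $\xi$ attain this minimum, and apply Step 1 with $i=p$. Taking one-sided difference quotients at $\xi$ gives

$$(\zeta-\xi)(y-\chi'(\xi))\ge-\tfrac B2|\zeta-\xi|\qquad(\zeta\in I). \tag{3.14}$$

In particular, $|y-\chi'(\xi)|\le B/2$ if $\xi$ is interior. Direct substitution gives

$$\ln\frac{U_{\tau-p}(X_p,y+S)}{U_\tau(x,y)}=W_\xi+p\eta+\min_{\zeta\in I}\big[(\zeta-\xi)(S+y-\chi'(\xi))-T(\zeta)+e(\zeta)\big], \tag{3.15}$$

where $e(\zeta)$ collects the increments of $v$ and of $\chi-\varphi_{\tau-p}$, so that $|e(\zeta)|\le\frac B2|\zeta-\xi|$.

*Step 4: the direct part, case (ii).* For large $K_1$, (3.10) contradicts the minimality of $\xi$. So (3.11) and (3.12) hold. Use the function $F$ of (3.12) for $p$ steps, and take $\zeta=\xi-\kappa S$ in (3.15). If $\kappa>0$, then $\xi$ is interior. In all cases the bracket is at most $-\kappa S^2/2+B\kappa|S|$. By Lemma 3(ii),

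$$EU_{\tau-p}(X_p,y+S)\le U_\tau(x,y).$$

For $\tau_0\le\tau<\tau_0+p$, we have $V_\tau\le1\{y\ge-\tau D\}\le CU_\tau$. Induction gives $V_n\le CU_n$. Setting $y=0$ proves (ii).

*Step 5: the converse part, case (i).* By (3.14) and (3.8), the bracket in (3.15) is at least $-\kappa(|S|+B)^2/2$. By (3.9) and Lemma 3(i), every predictor satisfies

$$EU_{\tau-p}(X_p,y+S)\ge U_\tau(x,y). \tag{3.16}$$

Since $V_\tau$ vanishes for very negative $y$, we must cut $U_\tau$ off. Let $y_\tau=\chi_\tau'(\Xi)$, so that $|y_\tau-y_{\tau-p}|\le1$. By concavity of $\chi_\tau$, the minimum in (3.13) is attained at $\Xi$ whenever $y\le y_\tau-B$. Put $H=B+2pD+2$ and

$$\tilde U_\tau(x,y)=U_\tau(x,y)\,1\{y\ge y_\tau-H\}.$$

We claim that (3.16) holds for $\tilde U$. This is trivial if $y<y_\tau-H$. If $y\ge y_\tau-H+pD+1$, the cutoff is inactive at both times. In the remaining range, both minima are attained at $\Xi$, and the cutoff is inactive on $\{S\ge1\}$. By (3.5) and Lemma 1, the ratio of the two sides is then at least

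$$e^{-1}E[e^{W_\Xi};S\ge1]\ge e^{-1}\big(e^{pG(\Xi)}-Ce^{pJ}\big),$$

with $C$ independent of $p$. This exceeds one for large $p$, because $G(\Xi)>J>0$. The claim follows.

For $\tau_0\le\tau<\tau_0+p$, the function $\tilde U_\tau$ is bounded, as is seen by taking $\xi=0$ in (3.13). It also vanishes for $y$ below a constant, while $V_\tau=1$ for $y\ge\tau D$. So there is $y_*$ such that $\tilde U_\tau(x,y)\le CV_\tau(x,y+y_*)$ for these $\tau$. By induction, this holds for all $\tau\ge\tau_0$.

Take $y=-y_*$. Since $y_n\to-\infty$, the cutoff is inactive for large $n$. Hence $V_n(x,0)\ge c\exp\{-nJ-\max\varphi_n\}$, which proves (i). ∎

### 3.4 Predictor Design and Proof of Theorem 1

We solve (3.4) by an implicit scheme. The increments remain concave, which gives the Lipschitz bounds required of a profile.

**Procedure description:** Fix a small $\omega>0$.

1. Set $\hat\eta_0(\xi)=\omega(1+\xi(\Xi-\xi)/\Xi)$. Writing $r_j(\xi)=R_1(\xi,\hat\eta_j(\xi))$, choose $\hat\varphi_0$ with $-\hat\varphi_0''=r_0$.

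2. For $j=1,2,\ldots$, solve
$$-\hat\eta_j''=r_j-r_{j-1},\qquad\hat\eta_j'(0)=\omega,\qquad\hat\eta_j'(\Xi)=-\omega, \tag{3.17}$$
and put $\hat\varphi_j=\hat\varphi_{j-1}+\hat\eta_j$. Thus $-\hat\varphi_j''=r_j$.

3. Let $\varphi_\tau$ interpolate the $\hat\varphi_j$ linearly. For $\tau\in(j-1,j]$, put $\eta_\tau=\hat\eta_j$ and $\chi_\tau=\hat\varphi_j$.

**Lemma 4.** *For small $\omega$, (3.17) has concave $C^2$ solutions with $r_j$ finite and $|\hat\eta_j|\le\omega(1+\Xi)$. They decrease uniformly to a limit $\eta_\infty\ge-G$. There is an interval $I^*=[\xi_L,\xi_R]$ such that $\eta_\infty=-G<0$ at its ends and $\eta_\infty<0$ outside it.*

*Proof.* Suppose $\hat\eta_{j-1}$ has been constructed. For large $N>\max r_{j-1}$, consider

$$\eta''=r_{j-1}-\min\{R_1(\xi,\eta),N\},\qquad\eta'(0)=\omega.$$

The right side is bounded, continuous and locally Lipschitz in $\eta$. As $\eta(0)$ runs from $-\infty$ to $\infty$, the value $\eta'(\Xi)$ runs continuously from $\omega+\int r_{j-1}-N\Xi$ to $\omega+\int r_{j-1}$. So some solution has $\eta'(\Xi)=-\omega$.

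At a positive maximum of $\eta-\hat\eta_{j-1}$, the first derivative would vanish, even at an end point. The second derivative would be positive, since $k_1$ is strictly increasing in $\eta$ and $\hat\eta_{j-1}$ is concave. This is impossible, so $\eta\le\hat\eta_{j-1}$. Hence $\eta$ is concave and $|\eta'|\le\omega$.

Suppose $\eta\le-\omega$ at a point of $Z$. Then $-\eta''=N-r_{j-1}$ on an interval whose length does not depend on $N$. For large $N$ this contradicts $\int|\eta''|=2\omega$. Therefore $|\eta|\le\omega(1+\Xi)$.

Suppose next that $R_1(\xi,\eta(\xi))\ge N$ somewhere. Then $\eta+G_F-s_F^2/(2N)$ has a nonpositive minimum over $(\xi,F)$. At a minimizer $G_F<c_0$, so $\xi$ is interior and $s_F=\sigma_F$ nearby. The second-order condition gives $\eta''\ge-C$. But $\eta''=r_{j-1}-N$ at that point, a contradiction for large $N$. So the truncation is inactive, and we take $\hat\eta_j=\eta$.

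The $\hat\eta_j$ decrease, are $\omega$-Lipschitz and exceed $-G$, so they converge uniformly. On a closed interval where $\eta_\infty+G>0$, the $r_j$ increase and are bounded. There $\hat\eta_j''\to0$ boundedly, and $\eta_\infty$ is affine. This applies near $0$ and $\Xi$, where the slopes are $\omega$ and $-\omega$. As these slopes differ, $\eta_\infty+G$ has zeros. Let $\xi_L$ be the first and $\xi_R$ the last.

The slope of $\eta_\infty$ is $\omega$ on $[0,\xi_L]$. If $G(\xi_L)=0$, then (2.2) gives $(\eta_\infty+G)(\xi_L-u)\le-\omega u+Cu^2<0$ for small $u>0$, which is impossible. So $\eta_\infty\le-G(\xi_L)<0$ on $[0,\xi_L]$. The right end is symmetric. ∎

*Proof of Theorem 1.* Let $\lambda=\theta^{1/8}$, and run the procedure with $\omega$ small enough for Proposition 1. Put $f(\tau)=\max_{[0,\Xi]}\varphi_\tau$, a Lipschitz function of $\tau$. We have $\varphi_\tau/\tau\to\eta_\infty$ uniformly, and $\eta_\infty\ge0$ on $Z$. So for large $\tau$ the maximum is attained in $I^*$.

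The profile $\varphi^\lambda$ of (3.7) is $\lambda$-upper. With $\mu=1/\lambda$, the profile $\varphi^\mu$ restricted to $I^*$ is $\sqrt\mu$-lower for large $\tau$. Indeed, $R_\mu\le R_{\sqrt\mu}$, and at the ends of $I^*$,

$$\partial_\tau\varphi^\mu_\tau+G/\sqrt\mu\ \longrightarrow\ (1/\sqrt\mu-1/\mu)\,G<0.$$

By Proposition 1, both $A_n=\Delta_n$ and $A_n=\Gamma_n$ satisfy

$$\lambda^{-3}f(\lambda^4n)-C\le A_n\le\lambda^3f(n/\lambda^4)+C.$$

Combining the upper bound for each sequence with the lower bound for the other gives

$$\lambda^{-6}\Gamma_{\lfloor\theta n\rfloor}-C\le\Delta_n\le\lambda^6\Gamma_{\lfloor n/\theta\rfloor}+C.$$

A constant martingale in $Z$ shows that $\Gamma_n\ge0$, so (3.3) follows.

By (2.2) and Lemma 5(i) below, whose proof uses only the definition of $\Gamma_n$, we have $\Gamma_n\ge c\ln n$. Hence $\Delta_n\to\infty$. The recursion (3.2) is nonexpansive in the supremum norm, so $|\Gamma_{n+1}-\Gamma_n|\le C$. By (3.3), some integer $m$ between $\lfloor n/\theta\rfloor$ and $\theta n$ therefore has $\Gamma_m\in[\Delta_n/\theta-C,\ \theta\Delta_n+C]$. Letting $\theta\downarrow1$ slowly with $n$ gives $m_n$. ∎

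The resulting predictor works as follows. Every $p$ symbols, it minimizes (3.13) for the profile $\varphi^\mu$ on $I^*$, using the time remaining, the last symbol and the accumulated excess loss. It then applies the function $F$ of (3.12) for the next $p$ symbols. By Step 4, it attains the left side of (3.3).

## 4 Evaluation of the Second-Order Term

Let $\xi_-=\min Z$ and $\xi_+=\max Z$. For $\xi\in Z$, let $\bar\sigma(\xi)$ be the largest $\sigma_F(\xi)$ among the $F$ with $G_F(\xi)=0$.

Let $\beta\in(0,1]$, let $\alpha=\beta/(1+\beta)$, and let $\nu$ be a finite measure. If $\nu$ gives no mass to $(\xi_-,\xi_+)$, put $\gamma(\beta,\nu)=0$. Otherwise put $\gamma(\beta,\nu)=\max\psi$, where $\psi$ is the unique continuous solution of

$$-\psi''=(\alpha\psi)^{-\beta}\nu\ \text{ and }\ \psi>0\ \text{ on }(\xi_-,\xi_+),\qquad\psi(\xi_\pm)=0. \tag{4.1}$$

**Theorem 2.** *Let $d\in(d_0,d_1)$.*

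*(i) The limit of $\Delta_n/\sqrt n$ exists. It is zero if $Z$ has Lebesgue measure zero. Otherwise it is the maximum of the positive solution of*
$$\psi\psi''=-\bar\sigma^2\,1_Z,\qquad\psi(\xi_\pm)=0.$$

*(ii) More generally, suppose that for some $\beta\in(0,1]$,*
$$\eta^\beta\max_F\frac{\sigma_F^2(\xi)}{2(\eta+G_F(\xi))}\,d\xi\ \longrightarrow\ \nu\quad\text{weakly on }[0,\Xi]\text{ as }\eta\downarrow0. \tag{4.2}$$
*Then $\Delta_n/n^\alpha$ and $\Gamma_n/n^\alpha$ both tend to $\gamma(\beta,\nu)$.*

*(iii) If $\hat{\mathcal X}$ is finite, then $Z$ is finite, and (4.2) holds with $\beta=1/2$ and $\nu=\frac{\pi}{\sqrt2}\sum_{\xi\in Z}\bar\sigma(\xi)\delta_\xi$. So $\Delta_n/n^{1/3}$ converges, and the limit is positive exactly when $|Z|\ge3$.*

**Theorem 3.** *Let $d\in(d_0,d_1)$.*

*(i) Suppose that $c|\xi-\xi_*|^q\le G(\xi)\le C|\xi-\xi_*|^q$ on $[0,\Xi]$, for some $\xi_*$ and some $q\ge2$. Then $\Delta_n=\Theta(n^{(q-2)/(2q-2)})$ if $q>2$, and $\Delta_n=\Theta(\ln n)$ if $q=2$.*

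*(ii) If $\hat{\mathcal X}$ is finite and $|Z|\le2$, then $\Delta_n=\Theta(\ln n)$.*

*(iii) For every $\alpha\in(0,1/2]$ there are a binary memoryless source, a compact prediction alphabet, a continuous loss and a level for which $\Delta_n=\Theta(n^\alpha)$.*

### 4.1 Proof of Theorem 2

Consider (4.1) with boundary values $\epsilon>0$. Schauder's theorem, applied to the integral form of the equation, gives a solution $\psi_\epsilon\ge\epsilon$. The difference of two solutions is convex wherever it is positive. So solutions are unique and monotone in $\epsilon$, and $|\psi_\epsilon-\psi_{\epsilon'}|\le|\epsilon-\epsilon'|$. If $\nu$ charges $(\xi_-,\xi_+)$, monotone convergence shows that the limit as $\epsilon\downarrow0$ solves (4.1). Otherwise $\psi_\epsilon\equiv\epsilon$. In both cases $\max\psi_\epsilon\to\gamma(\beta,\nu)$.

(ii) The measure $\nu$ is supported on $Z$. By (2.1), the maximum in (4.2) differs from $R_1(\xi,\eta)$ by $O(1)$. Extend $\psi_\epsilon$ by $\epsilon$ outside $I=[\xi_-,\xi_+]$, and define

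$$\varphi_\tau(\xi)=\tau^\alpha(a_0+a_1\xi)-\frac12\int_0^\Xi|\xi-\zeta|\,R_1\big(\zeta,\alpha\tau^{\alpha-1}\psi_\epsilon(\zeta)\big)\,d\zeta,$$

$$\Psi(\xi)=a_0+a_1\xi-\frac12\int|\xi-\zeta|\,(\alpha\psi_\epsilon(\zeta))^{-\beta}\,\nu(d\zeta).$$

Choose $a_0,a_1$ so that $\Psi=\psi_\epsilon$ on $I$, with $a_1=0$ if $I$ is a point. Then $\Psi$ is concave, $\max\Psi=\max\psi_\epsilon$, and $\Psi'(\Xi)\le0$.

For $z>0$, as $\tau\to\infty$,

$$\tau^{-\alpha}\int|\xi-\zeta|\,R_1\big(\zeta,z\alpha\tau^{\alpha-1}\psi_\epsilon\big)\,d\zeta\ \longrightarrow\ z^{-\beta}\int|\xi-\zeta|\,(\alpha\psi_\epsilon)^{-\beta}\,d\nu,$$

uniformly in $\xi$. To see this, use a partition of unity on whose pieces $\psi_\epsilon$ is nearly constant. Then apply (4.2), the monotonicity of $R_1$ in $\eta$, and the identity $(1-\alpha)\beta=\alpha$.

The left side is convex in $z$, so its one-sided derivatives at $z=1$ converge uniformly as well. With $\eta_\tau$ the right derivative of $\varphi_\tau$ in $\tau$, we obtain, uniformly in $\xi$,

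$$\varphi_\tau=\tau^\alpha(\Psi+o(1)),\qquad\eta_\tau=\alpha\tau^{\alpha-1}(\Psi+o(1)).$$

Since $|\eta\,\partial_\eta R_1|\le R_1$ for $\eta>0$, the Lipschitz constant of $\eta_\tau$ is $O(\tau^{\alpha-1})$. So the two families below, each with $\chi=\varphi$, are $\delta$-profiles for every $\delta$ once $\tau_0$ is large.

- The family $\varphi_\tau+\epsilon\tau^\alpha(2-\xi/\Xi)$ is 1-upper. On a neighborhood of $I$, its time derivative exceeds $\alpha\tau^{\alpha-1}\psi_\epsilon$. Off that neighborhood, $R_1$ is bounded. Its slope at $\Xi$ tends to $-\infty$.
- The family $\varphi_\tau-2\epsilon\tau^\alpha$ is 1-lower on $I$. Its time derivative is below $\alpha\tau^{\alpha-1}\psi_\epsilon$, and is negative at $\xi_\pm$, where $G=0$.

Rescale by (3.7) and apply Proposition 1. Then let $\lambda\to1$ and $\epsilon\to0$.

(i) Take $\beta=1$. By compactness of $\mathcal F$, the density in (4.2) decreases boundedly to $\bar\sigma^21_Z/2$. Apply (ii).

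(iii) Each $G_F$ is convex, and strictly so at a zero, so it has at most one zero. Hence $Z$ is finite. Near $\xi_*\in Z$, the functions with $G_F(\xi_*)>0$ contribute $O(1)$ to the maximum in (4.2). Each of the others contributes

$$\frac{1+o(1)}{2\eta/\sigma_F^2(\xi_*)+(\xi-\xi_*)^2}$$

as $\xi\to\xi_*$, uniformly in $\eta$. The largest variance dominates, and the integral is asymptotic to $\pi\bar\sigma(\xi_*)/\sqrt{2\eta}$. ∎

### 4.2 Proof of Theorem 3

**Lemma 5.** *Let $\xi_*\in Z$, $q\ge2$ and $b=q/(2q-2)$.*

*(i) If $G\le C|\xi-\xi_*|^q$, then $\Gamma_n\ge c\sum_{\tau=1}^n\tau^{-b}$.*

*(ii) If $G\ge c_1|\xi-\xi_*|^q$, then $\Gamma_n\le C\sum_{\tau=1}^n\tau^{-b}$.*

*Proof.* In this proof, index time by the number $\tau$ of steps remaining. Let $Y_\tau$ be the position of the martingale minus $\xi_*$, and let $u_\tau$ be the size of its next step.

(i) Start at $\xi_*$, and always use an $F$ that attains $G$. Take $u_\tau=\omega\tau^{-b}$ until the martingale leaves a fixed neighborhood of $\xi_*$ on which $G\le c_0$, and then stop. Since $2b>1$, Kolmogorov's inequality shows that it leaves with probability at most $1/2$, for small $\omega$. Optional stopping and Khintchine's inequality give

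$$E|Y_\tau|^q\le C\omega^q\Big(\sum_{j>\tau}j^{-2b}\Big)^{q/2}\le C\omega^q\tau^{-b}.$$

By (2.1), the expected reward of the step is at least $(c\omega-C\omega^q)\tau^{-b}$. Take $\omega$ small.

(ii) Let $m_\tau=EY_\tau^2$, so that $Eu_\tau^2=m_{\tau-1}-m_\tau$. Use $\sigma_Fu\le c_1\tau^bu^2+C\tau^{-b}$, sum by parts, and apply Jensen's inequality. The expected total reward is at most

$$C+\sum_{\tau=1}^n\big[C\tau^{-b}+c_1\big(\tau^{b-1}m_\tau-m_\tau^{q/2}\big)\big].$$

The term in round brackets vanishes if $q=2$. If $q>2$, it is at most $\tau^{(b-1)q/(q-2)}=\tau^{-b}$. ∎

Part (i) of Theorem 3 follows from Lemma 5 and Theorem 1.

For part (ii), the lower bound follows from (2.2), Lemma 5(i) and Theorem 1. For the upper bound, let $h(z)=\int_0^z(\pi/2+\arctan s)\,ds$ and

$$\varphi_\tau(\xi)=K_2\ln\tau-K_3\big[h(\sqrt\tau(\xi-\xi_+))+h(\sqrt\tau(\xi_--\xi))\big].$$

The time derivative $\eta_\tau$ and its Lipschitz constant are $O(\tau^{-1/2})$, and $\varphi_\tau'(\Xi)\to-\infty$. With $z=\sqrt\tau\operatorname{dist}(\xi,Z)$, we have

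$$-\varphi_\tau''\ge\frac{K_3\tau}{1+z^2},\qquad\eta_\tau+G\ge\frac{K_2-\pi K_3z+cz^2}{\tau},$$

where we used $G\ge c\operatorname{dist}(\xi,Z)^2$, valid for finite $\hat{\mathcal X}$. Also $R_1\le C/(\eta_\tau+G)$ when the denominator is positive. Choosing $K_3$ and then $K_2$ large makes $\varphi$ a 1-upper profile. Since $h(z)\ge-C\ln(2+|z|)$, we have $\max\varphi_\tau=O(\ln\tau)$. Apply (3.7) and Proposition 1.

For part (iii), let $X_t\in\{0,1\}$ be memoryless with $\Pr\{X_t=1\}=p_1\in(0,1/2)$. Put $t_0=\frac12\ln\frac{1-p_1}{p_1}$. A Perron root is at least the smallest row sum, so $\min_F\Lambda_F(\xi)$ is attained by a constant $F$. Also

$$Ee^{\xi a(2X_t-1)}=2\sqrt{p_1(1-p_1)}\,\cosh(\xi a-t_0).$$

For $\alpha=1/2$, take the absolute loss $|x-\hat x|$, the alphabet $[0,\frac14]\cup[\frac34,1]$, and $d=1/2$. Here $d_0=p_1$ and $d_1=3/4$. With $a=\frac12-\hat x$, we have $\rho-d=a(2x-1)$, so $G(\xi)=\min_a\ln\cosh(\xi a-t_0)$. Thus $Z=[2t_0,4t_0]$, and Theorem 2(i) applies.

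For $\alpha<1/2$, choose $q>2$ with $\alpha=(q-2)/(2q-2)$. Take the alphabet $[1,3]$, the level $d=3$, and

$$\rho(x,a)=3+a(2x-1)+|a-2|^q.$$

Then $d_0<3<d_1$, and $G(\xi)=\min_a[\ln\cosh(\xi a-t_0)+\xi|a-2|^q]$ vanishes only at $\xi_*=t_0/2$. Near $\xi_*$, the choice $a=t_0/\xi$ gives $G\le C|\xi-\xi_*|^q$. The inequality $|\xi-\xi_*|\le C(|\xi a-t_0|+|a-2|)$ gives the matching lower bound. Part (i) applies. ∎

**Remark 1.** The interval $[\xi_-,\xi_+]$ is the subdifferential of the convex function $J$ at $d$. So the limits in Theorem 2 can be positive only at corners of $J$, and with a finite prediction alphabet $\Delta_n=\Theta(\ln n)$ at every other level. At a corner the gain from memory can be large. In the absolute-loss example, the best constant prediction has excess-loss probability of order $n^{-1/2}e^{-nJ}$, whereas the optimum is $e^{-nJ-\Theta(\sqrt n)}$.

For a finite prediction alphabet with $Z=\{\xi_1<\xi_2<\xi_3\}$, equation (4.1) gives

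$$\lim_{n\to\infty}\frac{\Delta_n}{n^{1/3}}=\left[\frac{3\pi^2\bar\sigma^2(\xi_2)}2\left(\frac{(\xi_3-\xi_2)(\xi_2-\xi_1)}{\xi_3-\xi_1}\right)^2\right]^{1/3}.$$

A constant of the same form is known from branching random walks [12].

**Remark 2.** The proofs never use the fact that the predictions leave the source unaffected. Theorems 1 and 2, Corollary 1 and Theorem 3(i)–(ii) hold, with the same proofs, for finite-state Markov decision processes with a compact action set. It is required that the kernel $\Pi(x'|x,a)$ and the cost $\rho(x,a,x')$ be continuous in $a$, and that the transition graph be irreducible and independent of $a$.
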